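# Channels with cost constraints on general alphabets: dispersion and third-order term

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the dispersion of memoryless channels with general alphabets and an active cost constraint. It assumes that the information variance near capacity is positive and that one moment of the channel density grows at most linearly with the cost. The logarithm of the maximal code size is then given, to within $O(\log n)$, by a single-letter quantity termed the $\tau$-tilted capacity-cost function. Under a further nondegeneracy condition the difference is $\frac12\log n+O(1)$. This holds at all blocklengths if the error probability $\epsilon$ is at least $\frac12$, and outside a set of blocklengths of density zero otherwise. For nondegenerate channels we deduce a necessary and sufficient condition for the third-order term to be $\frac12\log n+O(1)$. For $\epsilon\ne\frac12$, an arbitrarily small smooth change of the quadratic cost can make the third-order term of the Gaussian channel exceed a positive power of $n$.

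## I. Introduction

Let $M^\star(n,\epsilon,\beta)$ be the largest size of a code of length $n$ and average error probability at most $\epsilon\in(0,1)$, each of whose codewords costs at most $\beta$ per letter. The subject of this paper is the expansion
$$\log M^\star(n,\epsilon,\beta)=nC(\beta)-\sqrt{nV_\epsilon}\,Q^{-1}(\epsilon)+\theta(n),\tag{1}$$
where $C(\beta)$ is the capacity-cost function, $V_\epsilon$ is the dispersion and $Q$ is the Gaussian tail function.

For the discrete memoryless channel (DMC), expansions of this kind are due to Strassen [2], Hayashi [3] and Polyanskiy et al. [4]. Hayashi allowed a cost constraint and obtained $\theta(n)=o(\sqrt n)$. Kostina and Verdú [1, Theorem 4], building on Tomamichel and Tan [5], proved
$$-\tfrac12\big(|\mathrm{supp}\,P^\star|-1\big)\log n+O(1)\le\theta(n)\le\tfrac12\log n+O(1)\tag{2}$$
for finite alphabets, a unique optimal input $P^\star$ and positive dispersion. Moulin [6] and Scarlett et al. [7] gave conditions under which constant composition codes reach the upper bound. Without cost constraints, Moulin [8] also bounded the constant term.

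Results for infinite alphabets mostly rely on symmetry. The extension of (2) in [1] requires all codewords of equal cost to induce the same distribution of the information density. This covers the Gaussian channel, for which $\theta(n)=\frac12\log n+O(1)$ [4], [9], and the exponential noise channel (see also [10]). Tomamichel and Tan [11] allowed arbitrary inputs with a finite-dimensional output and no cost, and obtained $\theta(n)=o(\sqrt n)$. Partial results include an achievable dispersion for non-Gaussian noise [10], a converse for coherent fading under an extra peak restriction [12], and a high-SNR approximation for noncoherent fading [13].

In this paper, one moment condition on the channel density replaces finiteness, symmetry and uniqueness. The input alphabet need not be compact, and the cost and likelihood ratios may be unbounded. Let $I(P)$ and $V(P)$ be the mutual information and the conditional information variance of an input distribution $P$. For an active constraint, positive dispersion and a nondegenerate channel, we show that
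$$\log M^\star(n,\epsilon,\beta)=\sup_{P:\ \mathbb E[\mathsf b(X)]\le\beta}\Big\{nI(P)-\sqrt{nV(P)}\,Q^{-1}(\epsilon)\Big\}+\tfrac12\log n+O(1).\tag{3}$$
If $\epsilon<\frac12$, we may have to exclude a set of blocklengths whose reciprocals have a finite sum. On that set the error in (3) is at most $\frac14\log n+O(1)$. Without nondegeneracy, (3) holds for all $n$ with error $O(\log n)$, which is enough to identify the dispersion. Zero dispersion is not treated.

The supremum in (3) appears in the analysis of the DMC in [4], [8], where it differs from the first two terms of (1) by $O(1)$. We show that the difference is also bounded for the peak- and power-limited Gaussian channel and for noncoherent Rayleigh fading. In general, for $\epsilon\neq\frac12$, it can be of order $n^\gamma$ for any $\gamma\in(0,\frac12)$. Hence the upper bound in (2) is false for infinite input alphabets. A polynomial remainder was known for exotic DMCs [4], but those have zero dispersion.

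Section II introduces the $\tau$-tilted capacity-cost function. Section III recalls the two nonasymptotic bounds that we use. Section IV contains the main theorem and its consequences. The longer proofs are in the appendices.

## II. $\tau$-tilted capacity-cost function

The alphabets $\mathcal A,\mathcal B$ are standard Borel spaces, the cost $\mathsf b:\mathcal A\to[0,\infty)$ is measurable, and logarithms are natural. The letters $K,c$ denote positive constants that may change from line to line. They do not depend on $n$, the input distribution or the codeword.

Throughout, the channel has densities $w(y|x)$ with respect to a probability measure $\nu$, and for some $\alpha\in(0,1]$,
$$\int w(y|x)^{1+\alpha}\,d\nu(y)\le K(1+\mathsf b(x))\qquad\text{for all }x\in\mathcal A.\tag{4}$$
This condition can be checked without knowing the optimal input or output.

**Example 1.** Let the output lie in $\mathbb R^k$ or $\mathbb Z^k$, with uniformly bounded densities or mass functions. Suppose that $\mathbb E[|Y|^\eta\,|\,X=x]\le K(1+\mathsf b(x))$ for some $\eta\in(0,1]$. Then (4) holds with $\nu$ proportional to $(1+|y|)^{-k-1}$ and $\alpha=\eta/(k+1)$. This includes every DMC, the Poisson channel with a mean constraint, and every power-constrained additive noise channel whose noise has a bounded density and finite variance.

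Let $\mathcal P$ be the set of input distributions with $\mathbb E[\mathsf b(X)]\le\beta$, and let $q_P(y)=\int w(y|x)\,dP(x)$. For a function $q$ on $\mathcal B$, put
$$\imath_q(x;y)=\log\frac{w(y|x)}{q(y)},\qquad D(P,q)=\mathbb E[\imath_q],\qquad V(P,q)=\mathbb E\big[\mathrm{Var}[\imath_q|X]\big].$$
Expectations and norms $\|\cdot\|_p$ refer to $X\sim P$ and the corresponding output $Y$. We write $\imath=\imath_{q_P}$, $I(P)=D(P,q_P)$, $V(P)=V(P,q_P)$ and $C=C(\beta)=\sup_{\mathcal P}I$. By Lemma 2 in Appendix A, $I$ and $V$ are bounded on $\mathcal P$.

**Definition 1** ($\tau$-tilted capacity-cost function). For $\tau\in\mathbb R$,
$$C_\tau=\sup_{P\in\mathcal P}\big\{I(P)-\tau\sqrt{V(P)}\big\}.$$

The function $\tau\mapsto C_\tau$ is convex and Lipschitz, and $C_0=C$. Define
$$V_\epsilon=\begin{cases}\lim_{\eta\downarrow0}\ \inf\{V(P):P\in\mathcal P,\ I(P)\ge C-\eta\},&\epsilon\le\frac12,\\[2pt] \lim_{\eta\downarrow0}\ \sup\{V(P):P\in\mathcal P,\ I(P)\ge C-\eta\},&\epsilon>\frac12.\end{cases}\tag{5}$$
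In the setting of [1, Theorem 4], this is the variance of the $\mathsf b$-tilted information density, by Lemma 1 below and [1, Corollary 2].

Let $t=Q^{-1}(\epsilon)$, $\tau_n=t/\sqrt n$ and $u_n=n^{-3/4}$. Put
$$\Gamma_n=nC_{\tau_n},\qquad \Delta_n=\Gamma_n-nC+t\sqrt{nV_\epsilon},$$
$$\delta_n=\begin{cases}n\,(C_{\tau_n+u_n}+C_{\tau_n-u_n}-2C_{\tau_n}),&\epsilon<\frac12,\\ 0,&\epsilon\ge\frac12.\end{cases}$$
Thus $\Gamma_n$ is the supremum in (3), and $\Delta_n$ is the gain from letting the input distribution depend on $n$. The sequence $\delta_n$ will control the gap between our bounds.

**Theorem 1.** Assume (4) and that $\mathcal P$ is nonempty.

a) $0\le\Delta_n=o(\sqrt n)$. The sequence $\Delta_n$ is bounded if and only if, for some $K$,
$$t\big(\sqrt{V_\epsilon}-\sqrt{V(P)}\big)\le K\sqrt{C-I(P)}\qquad\text{for all }P\in\mathcal P.\tag{6}$$

b) $0\le\delta_n=o(n^{1/4})$ and $\sum_n\delta_n/n<\infty$. If $\Delta_n=O(n^{1/4})$, then $\delta_n$ is bounded.

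*Proof.* Appendix B. ∎

## III. Nonasymptotic bounds

Both bounds in this section are known. We state the first for a mixture of product distributions, the form in which it is applied in [1], [5].

**Theorem 2** (Converse). Let $q_1,\dots,q_N$ be positive functions with $\int q_k\,d\nu\le1$, and let $a_1,\dots,a_N\in\mathbb R$. Suppose that every $x^n$ satisfying the cost constraint has an index $k$ with
$$\mathbb P\Big[\sum_{i=1}^n\imath_{q_k}(x_i;Y_i)\le a_k\ \Big|\ X^n=x^n\Big]\ge\epsilon'.\tag{7}$$
Then every code that satisfies the cost constraint and has size $M\ge\sqrt n\sum_ke^{a_k}$ has error probability at least $\epsilon'-n^{-1/2}$.

*Proof.* By Wolfowitz's bound [1, Theorem 3], for any output density $\bar q$ and any $\gamma>0$, the error probability is at least
$$\inf_{x^n}\mathbb P\Big[\log\frac{w^n(Y^n|x^n)}{\bar q(Y^n)}\le\log M-\gamma\Big]-e^{-\gamma},$$
where the infimum is over admissible $x^n$. Take $\gamma=\frac12\log n$ and a density $\bar q\ge\sum_ke^{a_k}q_k^{\otimes n}/\sum_ke^{a_k}$. ∎

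**Theorem 3** (Achievability [4, Theorem 16]). Let $X^n$ take values in a set $\mathcal S$, let $Y^n$ be its output, and let $\bar X^n$ be an independent copy of $X^n$. There is a code with $M$ codewords in $\mathcal S$ and error probability at most
$$\mathbb E\Big[\min\big\{1,\ M\,\mathbb P[w^n(Y^n|\bar X^n)\ge w^n(Y^n|X^n)\mid X^n,Y^n]\big\}\Big].$$

## IV. Asymptotic analysis

### A. Assumptions

(i) The channel is stationary and memoryless, and every codeword satisfies $\sum_i\mathsf b(x_i)\le n\beta$.

(ii) The constraint is active, as in [1]: $\mathsf b(x_0)<\beta$ for some $x_0$, and $C(\beta')>C(\beta)$ for some $\beta'>\beta$.

(iii) The moment condition (4) holds.

(iv) $V_\epsilon>0$.

By concavity, (ii) implies $C>0$. One more assumption is needed for the sharp lower bound. Let
$$\chi(P)=\inf\ \mathbb E\big[\min\{1,\ |u_1\imath(X;Y)+u_2\mathsf b(X)-f(Y)|\}\big],$$
where the infimum is over unit vectors $(u_1,u_2)$ and measurable functions $f$.

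(v) (Nondegeneracy) There is $c>0$ such that $\chi(P)\ge c$ for all $P\in\mathcal P$ with $I(P)\ge C-c$.

The next lemma makes (iv) and (v) easy to check.

**Lemma 1.** Assume (i)–(iii). Suppose that $\mathcal A$ is Polish, that $\mathsf b$ is continuous with compact sublevel sets, and that $x\mapsto w(\cdot|x)$ is continuous in $L^1(\nu)$.

a) Optimal inputs exist, and $V_\epsilon$ is the minimum ($\epsilon\le\frac12$) or maximum ($\epsilon>\frac12$) of $V$ over them. Assumption (v) holds if and only if, under each optimal input, no nontrivial linear combination of $\imath(X;Y)$ and $\mathsf b(X)$ is a.s. a function of $Y$.

b) If also $w>0$ everywhere, then (iv) holds, and (v) holds unless $\mathsf b(X)$ is a.s. constant under some optimal input.

*Proof.* Appendix A. ∎

### B. Dispersion

The following is the main result.

**Theorem 4.** Under (i)–(iv), expansion (1) holds with $V_\epsilon$ as in (5) and
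$$\Delta_n-O(\log n)\le\theta(n)\le\Delta_n+\tfrac12\log n+\log(1+\delta_n)+O(1).\tag{8}$$
In particular, $\theta(n)=o(\sqrt n)$. If (v) holds as well, then
$$\theta(n)\ge\Delta_n+\tfrac12\log n-O(1).\tag{9}$$

*Proof.* *Converse* (Appendix C). The proofs in [1], [5] use a net of all output distributions, which requires a finite output alphabet. We use the minimax theorem to obtain a one-parameter family of output distributions, each of which bounds a combination of the mean and the variance of the information density for all codewords at once. Codewords with large moments are handled by simple modifications of these distributions. The resulting mixture has $O(n^{1/4})$ components for any alphabets.

*Achievability* (Appendix D). Codewords are drawn from a distribution that nearly attains $\Gamma_n$, conditioned on a thin cost shell as in [14, Ch. 7], [15]. The optimality conditions make the conditional mean of the information density almost constant on the shell. Conditioning costs a factor $\sqrt n$ in the pairwise error probability. Under (v), a two-dimensional concentration bound recovers this factor. ∎

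**Remark 1.** Consider power-constrained additive noise with a bounded, everywhere positive density and finite variance, or the Poisson channel with positive dark current and a mean constraint. In both cases $C(\beta)$ is unbounded. By Example 1 and Lemma 1, (i)–(iv) hold for every $\beta>0$, so Theorem 4 gives the dispersion of these channels.

**Remark 2.** The exponential noise channel with $\mathsf b(x)=x$ violates (v), because $\imath(X;Y)-\mathsf b(X)$ is a function of $Y$. We do not improve the bounds of [1] for that channel.

### C. Third-order term

**Corollary 5.** Assume (i)–(v).

a) There is a set $E$ of integers with $\sum_{n\in E}1/n<\infty$, hence of density zero, outside which
$$\theta(n)=\Delta_n+\tfrac12\log n+O(1).$$
One can take $E$ empty if $\epsilon\ge\frac12$ or if $\Delta_n=O(n^{1/4})$.

b) $\theta(n)=\frac12\log n+O(1)$ if and only if (6) holds.

*Proof.* For a), combine Theorems 1 and 4 with $E=\{n:\delta_n>1\}$, or with $E$ empty when $\delta_n$ is bounded. For b), condition (6) makes $\Delta_n$ bounded, so a) applies with $E$ empty. Conversely, if $\theta(n)=\frac12\log n+O(1)$, then $\Delta_n$ is bounded by (9). ∎

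The next two theorems show that both alternatives in b) occur.

**Theorem 6.** For every $\epsilon\in(0,1)$, $\theta(n)=\frac12\log n+O(1)$ in each of the following cases.

a) A DMC satisfying (ii), (iv) and (v). The optimal input need not be unique.

b) The Gaussian channel $Y=X+Z$, $Z\sim\mathcal N(0,1)$, with $\mathcal A=[-A,A]$, $\mathsf b(x)=x^2$ and any $\beta$ satisfying (ii).

c) The noncoherent Rayleigh channel $Y=HX+Z$, with $H,Z$ independent standard complex Gaussians, $\mathsf b(x)=|x|^2$ and any $\beta>0$.

*Proof.* Appendix E. ∎

**Theorem 7.** Let $\epsilon\ne\frac12$. The following channels exist, satisfy (i)–(v) and have a unique optimal input.

a) For each $\gamma\in(0,\frac12)$: a channel with binary output, a compact input interval and a continuous cost, for which $cn^\gamma\le\theta(n)\le Kn^\gamma$ for all large $n$.

b) For each $p>0$ and $\eta>0$: the Gaussian channel on $\mathbb R$ with unit noise variance, a smooth cost with $\sup_x|\mathsf b(x)-x^2|\le\eta$, and a level $\beta$ with $|\beta-p|\le\eta$, for which
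$$\liminf_{n\to\infty}\frac{\log\theta(n)}{\log n}\ge\frac p{1+3p}.$$

*Proof.* Appendix F. ∎

**Remark 3.** The channel in a) meets every hypothesis of [1, Theorem 4] except finiteness of the input alphabet. In b), a rapid oscillation of the input density changes the conditional variance much more than it changes the output distribution.

## V. Conclusion

For memoryless channels with an active cost constraint, positive dispersion and the moment bound (4), the $\tau$-tilted capacity-cost function determines $\log M^\star$ to within $O(\log n)$. For nondegenerate channels it does so to within $O(1)$, apart from a possible set of blocklengths of density zero when $\epsilon<\frac12$. The remainder then consists of $\frac12\log n$ and the gain $\Delta_n$ from adapting the input distribution to the blocklength. This gain is bounded for finite alphabets, but can dominate the logarithm even for Gaussian noise.

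## Appendix A. Auxiliary results and proof of Lemma 1

**Lemma 2.** a) Suppose that $\iint w^{1+\alpha}d\nu\,dP\le K$ and $\int q\,d\nu\le1$. For each $p\ge1$,
$$\|\imath_q\|_p\le K_p+\|\log^+(1/q(Y))\|_p,\qquad\|\imath\|_p\le K_p.$$

b) If $U_1,U_2$ are functions of $(X,Y)$ with $\|U_1\|_4,\|U_2\|_4\le K$, then
$$\big|\mathbb E\,\mathrm{Var}[U_1|X]-\mathbb E\,\mathrm{Var}[U_2|X]\big|\le K'\,\big\|\min\{1,|U_1-U_2|\}\big\|_2.$$

*Proof.* a) We have $\mathbb E[e^{-\imath_q}]\le1$, $\mathbb E[w(Y|X)^\alpha]\le K$ and $\imath_q\le\log^+w+\log^+(1/q)$. This gives the first bound. The second follows from $\mathbb E[1/q_P(Y)]\le1$.

b) Put $f=U_1-U_2$ and $U=U_1+U_2-\mathbb E[U_1+U_2|X]$. The difference equals $\mathbb E[fU]$, and
$$|\mathbb E[fU]|\le\|f1\{|f|\le1\}\|_2\|U\|_2+\|f\|_4\|U\|_4\,\mathbb P[|f|>1]^{1/2}.\qquad∎$$

**Lemma 3.** Let two channels $w,w'$ satisfy the hypothesis of Lemma 2a) with the same $P$, and let $\iint|w-w'|\,d\nu\,dP\le\eta\le\frac14$. Their outputs can be coupled so that $\mathbb P[Y\ne Y']\le\eta$ and
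$$\|\imath(X;Y)-\imath'(X;Y')\|_2\le K\eta^{1/8}.$$
Hence their values of $I$, $\sqrt V$ and $\chi$ differ by at most $K\eta^{1/8}$.

*Proof.* Use the maximal coupling given $X$. The ratios $w'(Y|X)/w(Y|X)$ and $q'_P(Y)/q_P(Y)$ are within $\eta$ of $1$ in $L^1$. So, outside an event of probability $3\sqrt\eta$, we have $Y=Y'$ and both ratios are within $\sqrt\eta$ of $1$. There $|\imath-\imath'|\le4\sqrt\eta$. On the exceptional event, use the Cauchy–Schwarz inequality and the fourth moments from Lemma 2. The last claim follows from the definitions, since $\sqrt V=\|\imath-\mathbb E[\imath|X]\|_2$. ∎

We use two consequences of Lemma 3.

*Finite supports.* Any $P$ of finite average cost can be replaced by a finitely supported distribution with no larger average cost and arbitrarily close $I$ and $V$. Indeed, $L^1(\nu)$ is separable, so $\mathcal A$ has a finite partition in which one cell has probability at most $\eta$ and the others have $L^1$-diameter at most $\eta$. Let $\phi$ send each cell of positive probability to one of its points whose cost is at most the cell average. Apply Lemma 3 to $w'(y|x)=w(y|\phi(x))$.

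*Truncation.* Define
$$w_n(y|x)=(1-n^{-8})\min\{w(y|x),n^{8/\alpha}\}+r(x),$$
where $r(x)$ makes the integral equal to $1$. By (4), $n^{-8}\le r(x)\le Kn^{-8}(1+\mathsf b(x))$. Moreover $\int|w-w_n|\,d\nu\le2r(x)$, $w_n\le w+1$, and
$$n^{-8}\le w_n\le2n^{8/\alpha}.\tag{10}$$
Replacing $w$ by $w_n$ therefore has the following effects.

- The error probability of a length-$n$ code whose codewords have total cost $O(n)$ changes by $O(n^{-7})$.
- The quantities $I$, $\sqrt V$ and $\chi$ change by $O(1/n)$, uniformly over inputs of bounded average cost.
- Condition (4) continues to hold, uniformly in $n$.

*Proof of Lemma 1.* a) The set $\mathcal P$ is tight and weakly closed, hence weakly compact. If $P_k\to P$, realize $X_k\to X$ almost surely on one probability space, and regard that space as the input alphabet. Lemma 3, together with $\mathsf b(X_k)\to\mathsf b(X)$, shows that $I$, $V$ and $\chi$ converge. This proves the first sentence, and shows that (v) is equivalent to $\chi>0$ at every optimal input. If $\chi(P)=0$, take a minimizing sequence whose unit vectors converge to some $u$. Then $u_1\imath+u_2\mathsf b$ is a limit in probability of functions of $Y$, so it is itself a function of $Y$.

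b) If $V(P)=0$, then for almost every $x$ the ratio $w(\cdot|x)/q_P$ is constant, hence equal to $1$. This gives $I(P)=0$, so $P$ is not optimal. Next suppose that $u_1\imath+u_2\mathsf b=f(Y)$ under an optimal input. The joint law is equivalent to $P\times\nu$, so $u_1\log(w(y|x)/w(y|x'))$ is constant in $y$ for almost all $x,x'$. If $u_1\ne0$, this again gives $I(P)=0$. Hence $u_1=0$, and $\mathsf b(X)$ is constant. ∎

## Appendix B. Proof of Theorem 1

a) With $\zeta=C-I(P)$,
$$\Delta_n=\sup_{P\in\mathcal P}\big\{t\sqrt n\,\big(\sqrt{V_\epsilon}-\sqrt{V(P)}\big)-n\zeta\big\}.\tag{11}$$
A sequence with $\zeta\to0$ and $V(P)\to V_\epsilon$ gives $\Delta_n\ge0$. Only inputs with $\zeta\le K/\sqrt n$ can give a positive value, so (5) yields $\Delta_n=o(\sqrt n)$.

If (6) holds, then $\Delta_n\le\sup_\zeta(K\sqrt{n\zeta}-n\zeta)\le K^2/4$. Conversely, if $\Delta_n\le K$ for all $n$, then the left side of (6) is at most $K/\sqrt n+\zeta\sqrt n$. Take $n=\lceil1/\zeta\rceil$ and use $\zeta\le C$, or let $n\to\infty$ if $\zeta=0$.

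b) We may assume $t>0$. Let $\mu$ be the second derivative of the convex Lipschitz function $C_\tau$ on $(0,\infty)$. It is a finite measure. For large $n$ we have $u_n<\tau_n/2$, and
$$\delta_n=n\int(u_n-|s-\tau_n|)^+\,d\mu(s)\le n^{1/4}\mu\big((\tau_n-u_n,\tau_n+u_n)\big).\tag{12}$$
This is $o(n^{1/4})$, because $\mu((0,2\tau_n))\to0$.

Fix $s>0$. The large $n$ with $|\tau_n-s|<u_n$ satisfy $cs^{-2}\le n\le Ks^{-2}$ and $|n-t^2s^{-2}|\le Ks^{-3/2}$. The sum of $n^{-3/4}$ over these $n$ is therefore bounded uniformly in $s$. Integrating against $\mu$ gives $\sum_n\delta_n/n<\infty$.

Finally, $\Delta(\tau)=C_\tau-C+\tau\sqrt{V_\epsilon}$ is convex and nonnegative on $[0,\infty)$, and vanishes at $0$. Hence the measure in (12) is at most $\Delta(2\tau_n)/(\tau_n/2)$. With $m=\lfloor n/4\rfloor$ we have $\Delta(2\tau_n)\le\Delta(\tau_m)=\Delta_m/m$. Thus $\delta_n\le Kn^{-1/4}\Delta_m$. ∎

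## Appendix C. Proof of the converse part of Theorem 4

In this appendix and the next, $n$ is large and the channel is $w_n$. The numbers $C,V_\epsilon,C_\tau,\Gamma_n,\delta_n$ still refer to $w$. Put $J(P)=nI(P)-t\sqrt{nV(P)}$, so that $\sup_{\mathcal P}J=\Gamma_n+O(1)$.

Say that a pair $(q,a)$ *covers* a codeword if (7) holds for it with $\epsilon'=\epsilon+2/\sqrt n$. By Theorem 2 and the truncation bounds, it suffices to cover every admissible codeword by a list of pairs with
$$\sum_ke^{a_k}\le K(1+\delta_n)\,e^{\Gamma_n}.\tag{13}$$

Let $P\in\mathcal P$ be the empirical distribution of a codeword. The sum in (7) has mean $nD(P,q)$ and variance $nV(P,q)$. With $\kappa=\sqrt{2/(1-\epsilon)}$, the Chebyshev and Berry–Esseen inequalities give two ways to cover the codeword.

- **(C1)** The pair $\big(q,\ nD(P,q)+\kappa\sqrt{nV(P,q)}\big)$ covers it.
- **(C2)** If $\|\imath_q\|_4\le K$ and $V(P,q)\ge c$, then $\big(q,\ nD(P,q)-t\sqrt{nV(P,q)}+K'\big)$ covers it, where $K'$ depends only on $K,c,\epsilon$.

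Increasing $a$ preserves covering.

### 1. Choice of output distributions

Let $\mathcal Q$ be the set of $q$ with $n^{-8}\le q\le2n^{8/\alpha}$ and $\int q\,d\nu\le1$. By (10), it contains every $q_P$, and $|\imath_q|\le K\log n$ on it. The case $s=0$ of the next lemma is the classical minimax characterization of capacity [16].

**Lemma 4.** Fix $\bar s>0$. For large $n$ and each $s\in[0,\bar s]$, there is $q_s\in\mathcal Q$ such that, for all $P\in\mathcal P$,
$$nD(P,q_s)-s\sqrt n\,V(P,q_s)\le F(s):=\sup_{P'\in\mathcal P}\{nI(P')-s\sqrt n\,V(P')\}.\tag{14}$$
If $t<0$, there is also $q_*\in\mathcal Q$ such that, for all $P\in\mathcal P$,
$$nD(P,q_*)-t\sqrt{nV(P,q_*)}\le\sup_{\mathcal P}J.\tag{15}$$

*Proof.* We use Fan's minimax theorem [17]. It states that $\min_q\sup_P=\sup_P\min_q$ for a real function that is convex and lower semicontinuous in $q$ on a compact convex set, and concave in $P$ on a convex set.

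The set $\mathcal Q$ is convex, closed and bounded in $L^2(\nu)$, hence weakly compact. The left side of (14) is affine in $P$ and norm continuous in $q$. Differentiate twice in $q$ along a bounded direction $h$, and put $U=h(Y)/q(Y)$. Then $D''=\mathbb E[U^2]$ and
$$V''=2\,\mathbb E\,\mathrm{Var}[U|X]+2\,\mathbb E\,\mathrm{Cov}[\imath_q,U^2|X]\le K\log n\ \mathbb E[U^2].$$
So for large $n$ the function is convex in $q$, and therefore weakly lower semicontinuous. For each $P$, its minimum over $q$ is at most its value at $q_P$. This proves (14).

For (15), use $f=\log q$ as the variable. The set $\{\log q:q\in\mathcal Q\}$ is also convex, closed and bounded in $L^2(\nu)$. Here $D$ is affine in each argument, while $\sqrt V$ is convex in $f$ and concave in $P$. Since $-t>0$, the same argument applies. ∎

All these functions satisfy, with a constant uniform in $s\le\bar s$,
$$\sqrt n\,(D(P,q)-C)\le K(1+V(P,q))\qquad\text{for all }P\in\mathcal P.\tag{16}$$

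### 2. Control of moments

Say that $q$ *rejects* $P$ if
$$\sqrt n\,(D(P,q)-C)+\kappa\sqrt{V(P,q)}\le-|t|\sqrt{V_\epsilon}-1.$$
In that case $(q,\Gamma_n-\sqrt n)$ covers the codeword, by (C1) and $\Delta_n\ge0$. Adding $O(n^{1/4})$ such pairs to the list has a negligible effect on (13).

**Lemma 5.** Let $q,r\in\mathcal Q$ satisfy (16). Define their three *test functions* as
$$q'=\frac{q+n^{-1/2}}{1+n^{-1/2}},\qquad r'=\frac{r+n^{-1/2}}{1+n^{-1/2}},\qquad\bar q=\frac{q+r}2.$$
If none of these rejects $P\in\mathcal P$, then
$$\|\imath_q\|_4,\ \|\imath_r\|_4\le K_0,\qquad|V(P,q)-V(P,r)|\le Kn^{-1/4}.$$
The constants depend on $q,r$ only through the constant in (16).

*Proof.* Put $\psi=\log^+(1/q)\le8\log n$ and $m=\mathbb E[\psi(Y)^4]$. For large $n$, $\psi^4/24\le\min\{1/q,\sqrt n\}$. Hence
$$\log\Big(1+\frac1{q\sqrt n}\Big)\ge\frac12\min\Big\{1,\frac1{q\sqrt n}\Big\}\ge\frac{\psi^4}{48\sqrt n}.$$
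By Lemma 2a), both $V(P,q)$ and $V(P,q')$ are at most $K(1+\sqrt m)$. Together with (16), this gives
$$\sqrt n\,(D(P,q')-C)+\kappa\sqrt{V(P,q')}\le K(1+\sqrt m)-m/48.$$
Since $q'$ does not reject $P$, $m$ is bounded. Lemma 2a) now bounds $\|\imath_q\|_4$. The same argument applies to $r$.

Put $f=\log(q/r)$. Then
$$D(P,\bar q)=\tfrac12D(P,q)+\tfrac12D(P,r)-\mathbb E[\log\cosh(f(Y)/2)].$$
Also $V(P,\bar q)\le K$, because $\imath_{\bar q}$ lies between $\imath_q$ and $\imath_r$. Since $\bar q$ does not reject $P$, (16) gives $\mathbb E[\log\cosh(f/2)]\le K/\sqrt n$. Hence $\mathbb E[\min\{1,f^2\}]\le K/\sqrt n$, and Lemma 2b) completes the proof. ∎

### 3. The case $t<0$

Put the three test functions of $(q_0,q_*)$ on the list, each with $a=\Gamma_n-\sqrt n$. Consider a codeword that none of them rejects, and let $v_0=t^2V_\epsilon/(4\kappa^2)$.

If $V(P,q_0)\le v_0$, then (14) gives
$$nD(P,q_0)+\kappa\sqrt{nV(P,q_0)}\le nC+K+\tfrac12|t|\sqrt{nV_\epsilon}\le\Gamma_n,$$
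so $(q_0,\Gamma_n)$ covers it by (C1). Otherwise Lemma 5 gives $V(P,q_*)\ge v_0/2$, and $(q_*,\Gamma_n+K)$ covers it by (15) and (C2). These five pairs satisfy (13).

### 4. The case $t\ge0$

By (5), $F(\bar s)\le nC-\sqrt n\,(\bar sV_\epsilon-o(1))$ for fixed $\bar s$. If $V(P,q_{\bar s})\le V_\epsilon/2$, then (14) gives
$$\sqrt n\,(D(P,q_{\bar s})-C)\le-\bar sV_\epsilon/2+o(1).$$
Fix $\bar s\ge t/\sqrt{V_\epsilon}$ so large that $q_{\bar s}$ rejects every such $P$, and put $(q_{\bar s},\Gamma_n-\sqrt n)$ on the list. This choice also fixes $K_0$ in Lemma 5.

If $t=0$, add the test functions of $(q_{\bar s},q_0)$. Every codeword not rejected has $V(P,q_0)\ge V_\epsilon/4$, so $(q_0,\Gamma_n+K)$ covers it by (14) and (C2). This proves (13).

If $t>0$, let $\sigma_j=\frac12\sqrt{V_\epsilon}+jn^{-1/4}$ for the integers $0\le j\le K_0n^{1/4}$, and let $s_j=t/(2\sigma_j)\in[c,\bar s]$. Add the test functions of every pair $(q_{\bar s},q_{s_j})$.

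A codeword that is not rejected has $V_\epsilon/2<V(P,q_{\bar s})\le K_0^2$. Choose $j$ with $\sigma_j$ within $n^{-1/4}$ of $\sqrt{V(P,q_{\bar s})}$. By Lemma 5, $\sigma=\sqrt{V(P,q_{s_j})}$ is within $Kn^{-1/4}$ of $\sigma_j$. The identity
$$-t\sigma=-s_j\sigma^2-\tfrac12t\sigma_j+s_j(\sigma-\sigma_j)^2$$
and (14) now give $nD(P,q_{s_j})-t\sigma\sqrt n\le G_j+K$, where
$$G_j=F(s_j)-\tfrac12t\sigma_j\sqrt n=\sup_{P'\in\mathcal P}\Big\{J(P')-s_j\sqrt n\,\big(\sqrt{V(P')}-\sigma_j\big)^2\Big\}.\tag{17}$$
By (C2), the pairs $(q_{s_j},G_j+K)$ cover all remaining codewords.

It remains to sum the weights $e^{G_j}$. Let $\bar\sigma=(C_{\tau_n-u_n}-C_{\tau_n+u_n})/(2u_n)$. Definition 1 at $\tau_n\pm u_n$ gives, for both signs,
$$J(P')\le\Gamma_n+K+\tfrac12\delta_n\pm n^{1/4}\big(\sqrt{V(P')}-\bar\sigma\big).$$
Since also $J(P')\le\Gamma_n+K$, we obtain
$$J(P')\le\Gamma_n+K-\big(n^{1/4}\big|\sqrt{V(P')}-\bar\sigma\big|-\tfrac12\delta_n\big)^+.$$
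Insert this in (17), and use $cz^2\ge z-1/(4c)$ with $z=n^{1/4}|\sqrt{V(P')}-\sigma_j|$. The triangle inequality gives
$$G_j\le\Gamma_n+K-\big(n^{1/4}|\sigma_j-\bar\sigma|-\tfrac12\delta_n\big)^+.$$
The numbers $n^{1/4}\sigma_j$ have unit spacing, so (13) follows. ∎

## Appendix D. Proof of the achievability part of Theorem 4

### 1. Choice of input distribution

By Appendix A, there is a finitely supported $P^0\in\mathcal P$ with $J(P^0)\ge\Gamma_n-K$. By (ii), there is also a fixed finitely supported $P^+$ of average cost at most $\beta'$ with $I(P^+)\ge C+c$. Let $\mathcal A_n$ consist of both supports and $x_0$. Let $P$ maximize $J$ among the members of $\mathcal P$ supported on $\mathcal A_n$.

Then $J(P)\ge\Gamma_n-K$, so $I(P)\to C$. Moreover $V(P)\ge V_\epsilon-o(1)$. This follows from (5) if $t\ge0$, and from $\Delta_n\ge0$ if $t<0$. By (10), $J$ is therefore smooth near $P$.

Write $I=I(P)$, $V=V(P)$ and
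$$d(x)=\mathbb E[\imath|X=x],\qquad v(x)=\mathrm{Var}[\imath|X=x],\qquad h(y)=\mathbb E[\imath-d(X)|Y=y].$$
The partial derivatives of $I$ and $V$ with respect to $P(x)$ are $d(x)-1$ and $v(x)-2\,\mathbb E[h(Y)|X=x]$. Let $e(x)$ be the latter, centered under $P$ and multiplied by $t/(2\sqrt{nV})$. By (10) and Lemma 2,
$$\max_x|e(x)|=o(1),\qquad\|e\|_2\le K/\sqrt n.$$
The constraints are linear, so the Kuhn–Tucker conditions hold. They give $\lambda\ge0$ with $\lambda(\mathbb E[\mathsf b]-\beta)=0$ and
$$d(x)\le I+\lambda(\mathsf b(x)-\beta)+e(x),\qquad x\in\mathcal A_n,\tag{18}$$
with equality on the support of $P$.

Since $d(x_0)\ge0$, (18) gives $\lambda\le K$. The average of $d$ under $P^+$ is at least $I(P^+)$, so averaging (18) under $P^+$ gives $\lambda\ge c$. Hence $\mathbb E[\mathsf b]=\beta$. Equality in (18) also shows that $\mathsf b\le K\log n$ on the support of $P$, and that $\|\mathsf b\|_p\le K_p$ for every $p$.

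### 2. The cost shell

Let $s^2=\mathrm{Var}[\mathsf b]$ and $\ell=10\,\mathbb E|\mathsf b-\beta|^3/s^2$, with $\ell=0$ if $s=0$. Then $10s\le\ell\le K\log n$. Put
$$\mathcal S=\Big\{x^n:\Big|\sum_i\mathsf b(x_i)-n\beta\Big|\le\ell\Big\},\qquad\pi=P^n(\mathcal S).$$

Suppose that $s>0$, and let $r=\ell/(s\sqrt n)$. For $r\le2$, the Berry–Esseen inequality with constant $0.56$ gives $\pi\ge(0.47-0.12)r$. For $r>2$, Chebyshev's inequality gives $\pi\ge\frac34$. Hence
$$\pi\ge\tfrac13\min\{r,1\}\ge c/\sqrt n.$$
Likewise, a sum of at least $n/3$ independent costs falls in any given interval of length $2\ell$ with probability at most $2\min\{r,1\}$.

Let $\tilde{\mathbb P}$ be the i.i.d. law of $(X^n,Y^n)$ conditioned on $X^n\in\mathcal S$. By the last two bounds, each half of the block has density at most $6$ under $\tilde{\mathbb P}$ with respect to the i.i.d. law. This is also true if $s=0$, when $\pi=1$. Splitting a sum into two halves, we get for every function $\phi$
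$$\tilde{\mathbb E}\Big[\Big(\sum_i\phi(X_i,Y_i)-n\mathbb E[\phi]\Big)^2\Big]\le12\,n\,\mathrm{Var}[\phi].\tag{19}$$

By (18), (19) and Lemma 2,
$$\tilde{\mathbb E}\Big|\sum_id(X_i)-nI\Big|\le K(1+\ell),\qquad\tilde{\mathbb E}\Big[\Big(\frac1n\sum_iv(X_i)-V\Big)^2\Big]\le\frac Kn,$$
and $\sum_i\tilde{\mathbb E}|\imath(X_i;Y_i)|^3\le Kn$. In particular $\frac1n\sum_iv(X_i)\ge V/2$, except with probability $O(1/n)$.

Apply the Berry–Esseen inequality to $S_n=\sum_i\imath(X_i;Y_i)$ conditionally on $X^n$. Two normal distribution functions with means $m,m'$ and standard deviations $\sigma,\sigma'$ differ by at most $(|m-m'|+|\sigma-\sigma'|)/\min\{\sigma,\sigma'\}$. Averaging over $X^n$ therefore gives, uniformly in $a$,
$$\tilde{\mathbb P}[S_n\le a]\le Q\Big(\frac{nI-a}{\sqrt{nV}}\Big)+\frac{K(1+\ell)}{\sqrt n}.\tag{20}$$

### 3. Pairwise error probability

Let $\bar X^n$ have law $P^n$ conditioned on $\mathcal S$. A change of measure gives
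$$\mathbb P\Big[\sum_i\imath(\bar X_i;y_i)\ge a\Big]=\frac1\pi\,\mathbb E\big[e^{-S_n}1\{S_n\ge a,\ X^n\in\mathcal S\}\ \big|\ Y^n=y^n\big],\tag{21}$$
where the right side refers to the i.i.d. law. This is always at most $B_ne^{-a}$ with $B_n=K\sqrt n$.

Now assume (v), and put $\xi=(\imath,\mathsf b)$. For a unit vector $u$,
$$u^{\mathsf T}\,\mathbb E[\mathrm{Cov}[\xi|Y]]\,u=\inf_f\mathbb E[(u\cdot\xi-f(Y))^2]\ge\chi(P)^2\ge c.$$
In particular $s^2\ge c$, so $\ell\le K$. All moments of $\xi$ are bounded. By (19), outside a set of $y^n$ of $\tilde{\mathbb P}$-probability $O(1/n)$,
$$\sum_i\mathrm{Cov}[\xi|Y=y_i]\succeq cn\,\mathbf I,\qquad\sum_i\mathbb E[|\xi|^3\,|\,Y=y_i]\le Kn.$$

Fix such a $y^n$. Given $y^n$, the vectors $\xi_i$ are independent. By symmetrization, their characteristic functions satisfy
$$|\varphi_i(u)|^2\le\exp\big(-u^{\mathsf T}\mathrm{Cov}[\xi|Y=y_i]\,u+\tfrac43|u|^3\,\mathbb E[|\xi|^3\,|\,Y=y_i]\big).$$
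So $\prod_i|\varphi_i(u)|\le e^{-cn|u|^2}$ on a disc $|u|\le\rho$ of fixed radius.

Esseen's inequality [18] states that a random vector in $\mathbb R^2$ with characteristic function $\varphi$ lies in any unit square with probability at most $K_\rho\int_{|u|\le\rho}|\varphi(u)|\,du$. For $\sum_i\xi_i$ this is at most $K/n$. Cover the half-strip in (21) by unit squares and sum the geometric series. Since $\pi\ge c/\sqrt n$, (21) is at most $B_ne^{-a}$ with $B_n=K/\sqrt n$.

### 4. Completion of the proof

Let $T$ be an independent exponential variable of mean $1$, so that $\min\{1,e^{-z}\}=\mathbb P[T\ge z]$. By Theorem 3 and (20), there is a code in $\mathcal S$ with error probability at most
$$\tilde{\mathbb P}[S_n\le\log(MB_n)+T]+\frac Kn\le Q\Big(\frac{nI-\log(MB_n)}{\sqrt{nV}}\Big)+\frac{K(1+\ell)}{\sqrt n}.$$
Take $M=\lfloor B_n^{-1}\exp(J(P)-K'(1+\ell))\rfloor$ with $K'$ large. The error probability is then at most $\epsilon-n^{-1/2}$ on $w_n$, hence at most $\epsilon$ on $w$.

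The codewords may exceed the cost budget by $\ell$. For a target length $N$, use the construction with $n=N-k$ and append $k$ copies of $x_0$. Since $\mathsf b(x_0)<\beta$, it suffices to take $k=O(\log N)$ in general, and $k=O(1)$ under (v). Finally $|\Gamma_N-\Gamma_n|\le Kk$, because $I$ and $V$ are bounded. The two values of $B_n$ give the lower bounds in (8) and (9). ∎

## Appendix E. Proof of Theorem 6

We return to the channel $w$. Let $P^\star$ be optimal, with output density $q^\star$, and let $\lambda^\star>0$ be a supergradient of $C(\cdot)$ at $\beta$. Put
$$g(x)=C+\lambda^\star(\mathsf b(x)-\beta)-\mathbb E[\imath_{q^\star}|X=x],\qquad v(x)=\mathrm{Var}[\imath_{q^\star}|X=x].$$
Since $P^\star$ maximizes $I-\lambda^\star\mathbb E[\mathsf b]$, the Kuhn–Tucker condition gives $g\ge0$ (see the proof of [1, Theorem 1]). For $P\in\mathcal P$,
$$\zeta:=C-I(P)=\mathbb E[g(X)]+D(q_P\|q^\star)+\lambda^\star(\beta-\mathbb E[\mathsf b(X)]),\tag{22}$$
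and all three terms are nonnegative.

Suppose that $\mathbb E[\imath_{q^\star}^4|X=x]$ is bounded on a set $\mathcal K$, and that $g\ge c$ outside $\mathcal K$. Then $P(\mathcal K^c)\le K\zeta$, and
$$\mathbb E\big[\min\{1,\log^2(q_P/q^\star)\}\big]\le K\int(\sqrt{q_P}-\sqrt{q^\star})^2d\nu\le K\zeta.$$
Lemma 2b), applied to $\imath$ and $\imath_{q^\star}1_{\mathcal K}(X)$, yields
$$V(P)=\mathbb E[v(X)1_{\mathcal K}(X)]+O(\sqrt\zeta).\tag{23}$$
By Corollary 5, it suffices in each case to check (i)–(v) and to show that $t(V_\epsilon-V(P))\le K\sqrt\zeta$.

*Case a).* Take $\mathcal K=\mathcal A$. The optimal inputs form the polytope defined by $\mathbb E[g]=0$, $q_P=q^\star$ and $\mathbb E[\mathsf b]=\beta$. By (22) and Pinsker's inequality, $P$ violates these linear equations by $O(\sqrt\zeta)$. Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. So $P$ is within $O(\sqrt\zeta)$ of an optimal $P'$. By (23), $V(P)=V(P')+O(\sqrt\zeta)$, and $t(V_\epsilon-V(P'))\le0$ by Lemma 1.

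*Case b): preliminaries.* Example 1 and Lemma 1b) apply. Take $\mathcal K=[-A,A]$, and use Lebesgue densities. Since $|\log q^\star(y)|\le K(1+y^2)$, the functions $g$ and $v$ extend analytically to $\mathbb R$.

As in Smith's argument [20], $g$ is not identically zero. Otherwise $\log q^\star$ would be quadratic, by injectivity of Gaussian convolution. The input would then be Gaussian and bounded, hence constant, contradicting $C>0$.

To check (v), note that the optimal input is unique, because the optimal output is, and is therefore symmetric. If its cost were constant, it would be uniform on $\pm\sqrt\beta$, where $0<\beta<A^2$ by (ii). Then $g(x)$ would equal an affine function of $u=x^2$ plus $\mathbb E[\psi((x+Z)^2)]$, where $\psi(z)=\log\cosh\sqrt{\beta z}$ is strictly concave. The noncentral chi-square variable $(x+Z)^2$ has the law of $Z^2+N_u$, where $N_u$ is an independent compound Poisson process with positive jumps. Its increments are stationary and independent, so the second differences of $\mathbb E[\psi(Z^2+N_u)]$ in $u$ are negative. Thus $g$ would be strictly concave and nonnegative in $u\in[0,A^2]$, with a zero at the interior point $\beta$. This is impossible.

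*Case c): preliminaries.* The statistic $|Y|^2$ is sufficient. So we may take $\mathcal A=[0,\infty)$ and $\mathsf b(x)=x$, with an exponential output of mean $1+x$. The capacity-cost function is unbounded, and Example 1 and Lemma 1b) apply. By [21], the optimal input is unique, has finite support and has a mass point at $0$. Its cost is therefore not constant, and (v) holds.

The Lebesgue density $q^\star$ is a finite mixture of exponentials, so $-\log q^\star(y)=\rho y+O(1)$ for some $\rho>0$. Hence $g$ and $v$ are analytic on $(-1,\infty)$, and for $x\ge0$,
$$g(x)=(\lambda^\star-\rho)x+\log(1+x)+O(1).$$
Since $g\ge0$, we have $\lambda^\star\ge\rho$, so $g(x)\to\infty$. Take for $\mathcal K$ a large compact interval containing $0$.

*Cases b) and c): interpolation.* In $\mathcal K$, the function $g$ has finitely many zeros $x_i$, of finite orders $r_i$. The map $x\mapsto w(\cdot|x)$ is smooth in $L^1$. Its $j$th derivative at $x_i$ is $w(y|x_i)$ times a polynomial in $y$ of degree exactly $j$. Up to a common factor, these are exponential polynomials with distinct exponents for distinct $i$, so they are linearly independent.

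Hence there is a bounded $f$ such that $\mathbb E[f(Y)|X=x]$ and $v(x)$ have the same derivatives of orders $0,\dots,r_i-1$ at each $x_i$. It follows that
$$\big|v(x)1_{\mathcal K}(x)-\mathbb E[f(Y)|X=x]\big|\le Kg(x)\qquad\text{for all }x\in\mathcal A.$$
By (22), (23) and Pinsker's inequality, $V(P)=\int fq^\star+O(\sqrt\zeta)$. Thus $V_\epsilon=\int fq^\star$, and (6) holds. ∎

## Appendix F. Proof of Theorem 7

By Theorems 1 and 4, $\theta(n)=\Delta_n+O(\log n)$. It therefore suffices to estimate (11).

*Part a).* Let $\mathbb P[Y=1|X=x]=x$ and $z=\min\{x,1-x\}$. Relative to the uniform output, the conditional mean and variance of the information density are
$$d(z)=\log2+z\log z+(1-z)\log(1-z),\qquad v(z)=z(1-z)\log^2\frac{1-z}z.$$
The ratio $v/d$ tends to $0$ as $z\to0$ and to $2$ as $z\to\frac12$. Choose $z_1\in(0,\frac12)$ with $(v/d)'(z_1)\ne0$, and choose $k>2$ with $\gamma=(k-2)/(2k-2)$. Set
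$$\mathcal A=[\tfrac12z_1,\,1-\tfrac12z_1],\qquad g(z)=|z-z_1|^k(\tfrac12-z),\qquad\mathsf b=d+g,\qquad\beta=\tfrac12d(z_1).$$

Since $I(P)\le\mathbb E[d]=\mathbb E[\mathsf b]-\mathbb E[g]$, we have $C(\beta)=\beta$ and $C(2\beta)=2\beta$. The unique optimal input at level $\beta$ puts masses $\frac14,\frac12,\frac14$ on $z_1,\frac12,1-z_1$. Lemma 1 gives (iv) and (v).

Let $\varrho=v(z_1)/d(z_1)$, so that $V_\epsilon=\varrho\beta$. The smooth function $v-\varrho d$ vanishes at $z_1$ and $\frac12$, so $|v-\varrho d|\le Kg^{1/k}$. Every $P\in\mathcal P$ satisfies $\mathbb E[g]\le\beta-\mathbb E[d]\le\zeta$. By (23) and Jensen's inequality, $|V(P)-V_\epsilon|\le K\zeta^{1/k}$. Therefore
$$\Delta_n\le\sup_{\zeta\ge0}\big(K\sqrt n\,\zeta^{1/k}-n\zeta\big)\le Kn^\gamma.$$

For the lower bound, let $z=z_1+h$. Split mass $\beta/\mathsf b(z)$ equally between $z$ and $1-z$, and put the rest on $\frac12$. Then $\zeta\le K|h|^k$ and
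$$V(P)=\beta v(z)/\mathsf b(z)=V_\epsilon+\beta\,(v/d)'(z_1)\,h+o(h).$$
Take $|h|=cn^{-1/(2k-2)}$ with $c$ small, and choose its sign so that $t(V_\epsilon-V(P))>0$. This gives $\Delta_n\ge c'n^\gamma$.

*Part b): the channel.* Let $\varphi_s$ be the $\mathcal N(0,s)$ density. For small $\rho>0$, put
$$\Lambda(y)=\log(1+\rho^2-2\rho\cos y),\qquad m(x)=\mathbb E[\Lambda(x+Z)]=-\sum_{k\ne0}\frac{\rho^{|k|}}{|k|}e^{-k^2/2}e^{ikx},$$
$$\mathsf b(x)=x^2+2(1+p)\big(\|m\|_\infty-m(x)\big).$$
With $\omega_0=(1+p)/p$ and $2\rho e^{\omega_0/2}<1$, let $P^\star$ have density
$$f^\star(x)\propto\varphi_p(x)\big(1+\rho^2-2\rho e^{\omega_0/2}\cos\omega_0x\big),$$
and let $\beta$ be its average cost. As $\rho\to0$, $\mathsf b(x)-x^2\to0$ uniformly and $\beta\to p$.

Convolution with the noise acts as follows:
$$\varphi_s(x)\cos\omega x\ \longmapsto\ \exp\Big(-\frac{s\omega^2}{2(1+s)}\Big)\,\varphi_{1+s}(y)\cos\frac{s\omega y}{1+s}.\tag{24}$$
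Hence $q^\star\propto\varphi_{1+p}\,e^{\Lambda}$, and $\mathbb E[\imath_{q^\star}|X=x]$ equals $\mathsf b(x)/(2+2p)$ plus a constant. So $P^\star$ is optimal and $g\equiv0$. It is the only optimal input, because Gaussian convolution is injective. The capacity-cost function is unbounded, and Example 1 and Lemma 1 give the remaining assumptions.

Gaussian integration by parts gives
$$v(x)=\frac{x^2+p^2/2}{(1+p)^2}+\frac{p\,m''(x)-2x\,m'(x)}{1+p}+\mathbb E[\Lambda(x+Z)^2]-m(x)^2,$$
and $x\,m'(x)=\mathbb E[Y\Lambda'(Y)-\Lambda''(Y)\,|\,X=x]$. Consequently there are functions $F_1,F_2$, bounded in absolute value by $K(1+y^2)$, such that
$$v(x)=\mathbb E[F_1(Y)|X=x]-m(x)^2,\qquad\mathsf b(x)=\mathbb E[F_2(Y)|X=x].\tag{25}$$

*Part b): the perturbation.* Fix $s\in(0,p)$. For a large integer $k$, put
$$\omega=\frac{(1+2s)k}s,\qquad h=\exp\Big(-\frac{s\omega^2}{2(1+s)}\Big),\qquad r=\frac{1+s}{1+2s}<1.$$
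Let $P_k$ have density
$$f^\star(x)+\varphi_s(x)\big(c_0\cos\omega x+a_0+a_1\mathsf b(x)\big).$$
Here $c_0$ is a small constant with the sign of $t$, and $a_0,a_1$ restore total mass $1$ and average cost $\beta$.

By (24) and (25), the oscillating term changes the mass and the cost by $O(h)$. The Gram matrix of $1$ and $\mathsf b$ under $\varphi_s$ is invertible, so $a_0,a_1=O(h)$. Since $(1+\mathsf b)\varphi_s\le Kf^\star$, the density is positive for large $k$, and $|q_{P_k}-q^\star|\le Khq^\star$. By (22) and (25),
$$C-I(P_k)\le Kh^2,\qquad V(P_k)=V_\epsilon-c_0\int m(x)^2\varphi_s(x)\cos\omega x\,dx+O(h).$$

Write $m(x)^2=\sum_j\mu_je^{ijx}$. The coefficients are symmetric and nonnegative, and $\mu_{2k}\ge\rho^{2k}k^{-2}e^{-k^2}$. The integral therefore equals
$$\sum_j\mu_je^{-s(j-\omega)^2/2}\ \ge\ \frac{\rho^{2k}}{k^2}\exp\Big(-\frac{(1+2s)k^2}{2s}\Big)=h^{r+o(1)}.$$
By (11), $\Delta_n\ge\sqrt n\,h^{r+o(1)}-Knh^2$.

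Fix $a>1/(4-2r)$, and choose $k=k(n)$ so that $h=n^{-a+o(1)}$. The first term then dominates, and $\Delta_n\ge n^{1/2-ar+o(1)}$. As $a\downarrow1/(4-2r)$, the exponent tends to $(1-r)/(2-r)=s/(1+3s)$. Letting $s\uparrow p$ completes the proof. ∎

## References

[1] V. Kostina and S. Verdú, "Channels with cost constraints: strong converse and dispersion," *IEEE Trans. Inf. Theory*, 2015; arXiv:1401.5124.

[2] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[3] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, 2009.

[4] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[5] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2013.

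[6] P. Moulin, "The log-volume of optimal constant-composition codes for memoryless channels, within O(1) bits," *Proc. IEEE ISIT*, 2012.

[7] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Refinements of the third-order term in the fixed error asymptotics of constant-composition codes," *Proc. IEEE ISIT*, 2015.

[8] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," arXiv:1311.0181.

[9] V. Y. F. Tan and M. Tomamichel, "The third-order term in the normal approximation for the AWGN channel," *IEEE Trans. Inf. Theory*, 2015.

[10] W. Yang, A. Collins, G. Durisi, Y. Polyanskiy and H. V. Poor, "A beta-beta achievability bound with applications," arXiv:1601.05880.

[11] M. Tomamichel and V. Y. F. Tan, "Second-order asymptotics for the classical capacity of image-additive quantum channels," arXiv:1308.6503.

[12] A. Collins and Y. Polyanskiy, "Coherent multiple-antenna block-fading channels at finite blocklength," arXiv:1704.06962.

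[13] A. Lancho, T. Koch and G. Durisi, "On single-antenna Rayleigh block-fading channels at finite blocklength," arXiv:1706.07778.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "Mismatched decoding: error exponents, second-order rates and saddlepoint approximations," arXiv:1303.6166.

[16] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math.*, 1974.

[17] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, 1953.

[18] C. G. Esseen, "On the concentration function of a sum of independent random variables," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1968.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[20] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Information and Control*, 1971.

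[21] I. C. Abou-Faycal, M. D. Trott and S. Shamai, "The capacity of discrete-time memoryless Rayleigh-fading channels," *IEEE Trans. Inf. Theory*, 2001.
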